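# A Short Proof of Order-Optimal Noisy Support Recovery with Sparse-Graph Codes

Claude

*Autonomous unpublished manuscript*

## I. Introduction

In [1], Vem, Janakiraman and Narayanan, building on Li, Pawar and Ramchandran [2], state that $O(K\log\frac NK)$ noisy measurements and $O(K\log\frac NK)$ time suffice to find the support of a $K$-sparse, length-$N$ signal over a finite alphabet. We give an elementary proof with three ingredients: a union bound, a sign flip and a look-up table. It uses no density evolution, no theory of random hypergraphs, no efficiently decodable code and no frequency estimator. The only result it quotes is Hoeffding's inequality.

The earlier arguments give these bounds for $K=O(N^\delta)$ with $\delta<1$, where $\log\frac NK$ and $\log N$ have the same order. Ours covers every $K\le N/2$ by means of one extra parameter $t$. A reader who wants only the earlier range may set $t=1$ and skip everything marked $t\ge2$.

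## II. System Model

We observe
$$\mathbf y=\mathbf A\mathbf x+\mathbf w,$$
where $\mathbf A$ is a known random $M\times N$ matrix and $\mathbf w$ is independent i.i.d. Gaussian noise, real or circular complex, with mean zero and variance $\sigma^2$. The signal $\mathbf x$ is fixed and has at most $K\le N/2$ non-zero entries. These lie in a known set $\mathcal X\subset\mathbb C\setminus\{0\}$ of size $m$, such as the alphabet of [1]. The failure probability $\mathbb P_F=\Pr(\mathrm{supp}(\hat{\mathbf x})\ne\mathrm{supp}(\mathbf x))$ is taken over $\mathbf A$ and $\mathbf w$.

The time $T$ counts arithmetic operations, including rounding, and array accesses. The decoder has the description of $\mathbf A$ in arrays and outputs the non-zero entries of $\hat{\mathbf x}$. Any other table it builds is charged to $T$. Constants may depend on $\mathcal X$ and $\sigma$, logarithms are to base 2, and $K$ is sufficiently large.

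Let $\Delta$ be the minimum distance of $\mathcal X_0=\mathcal X\cup\{0\}$. We may assume that
$$\Delta=16,\qquad \mathbb E\,2^{24|w_k|}\le2. \tag{1}$$
The first condition is a rescaling of $\mathbf y$. By dominated convergence, the second holds once the rescaled $\sigma$ is below an absolute constant. If it is not, repeat each row of $\mathbf A$ a constant number of times and average.

## III. Prior Work

The matrix of [1] is written $\mathbf A=\mathbf H\boxplus\mathbf S$. Here $\mathbf H$ is a left and right regular bipartite graph that places the coordinates in *bins* of size $r$, and $\mathbf S$ is a $P\times r$ matrix. Each bin contributes the $P$ measurements $\mathbf S\mathbf z$, where $\mathbf z$ is the restriction of $\mathbf x$ to that bin. The decoder finds bins with a single non-zero entry and peels that entry off its other bins. The main statements are as follows.

**Theorem 1** ([1, Theorem 5]). *As $K,N\to\infty$, one can achieve $\mathbb P_F\to0$ with $M,T=O(K\log^{1.3}\frac NK)$ using a Fourier matrix $\mathbf S$, and with $M,T=O(K\log\frac NK)$ using a binary one.*

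**Theorem 2** ([1, Theorem 6]). *With an i.i.d. matrix $\mathbf S$, one can achieve $\mathbb P_F\to0$ with $M=O(K\log\frac NK)$ and $T=O(N\log\frac NK)$.*

The proof in [1] takes $K=N^\delta$. It reduces peeling to erasure decoding, applies density evolution, finishes with an expansion argument, and imports the analysis of each bin detector from [2]. The expanded version of [2] also assumes $K=O(N^\delta)$, and obtains $O(K\log N)$ for linear sparsity.

The shortest earlier argument we know is that of Chen and Guo [3], which gives $M,T=O(K\log N)$. It relies on the component structure of random hypergraphs, on linear-time decodable codes, and on [2] for detecting empty and crowded bins. Fischer and Nakos [4] obtain $O(K\log N)$ for $\ell_2/\ell_2$ recovery, again with linear-time codes. They observe that $\log\frac NK$ rows per bin are too few for their peeling process.

Several ideas below are borrowed:

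- Bins, peeling, and the split of $\mathbf S$ into locating and checking rows come from [1]–[3]. The graph ensemble is Gallager's [5].
- Analysing peeling by a union bound is familiar from [6] and [7]. The same calculation is applied to small sets in [1].
- Bins that resolve several entries appear in noiseless quantitative group testing [8].
- Tabulating all instances of logarithmic size is the "Four Russians" method [9].

What we add is the observation that very short random blocks suffice. All likely observations of such a block can be listed within the time budget, and one separation lemma justifies both locating and checking in every design.

## IV. Proposed Construction

Fix a constant $0<\epsilon\le\frac1{800(m+1)}$ and set
$$L=\log\frac NK,\quad W=KL,\quad t=\Big\lceil\frac{\epsilon\log K}{L}\Big\rceil,\quad B=\Big\lceil\frac{10K}t\Big\rceil,\quad r=\Big\lceil\frac NB\Big\rceil .$$
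The goal is $M,T=O(W)$. Note that $K\le W\le N$ and $1\le t\le K$, and that
$$B=O(K/t),\qquad r\le tN/K,\qquad \log N=\log K+L=O(tL). \tag{2}$$
If $K=O(N^\delta)$, choosing $\epsilon<1-\delta$ gives $t=1$ for large $N$. There are then $O(K)$ bins of $O(\log\frac NK)$ rows each, as in [1].

### A. Measurement matrix

**Definition 3** (Graph). *Pad $\mathbf x$ with zeros to length $Br$. Take three independent, uniformly random partitions of the coordinates into $B$ bins of size $r$. These $3B$ bins form the $(3,r)$-regular graph $\mathbf H$. The positions in each bin are numbered $0,\dots,r-1$.*

Next set
$$b=\Big\lceil\frac{\log W}{200}\Big\rceil,\qquad n=2^b,\qquad p=18b,\qquad D=\Big\lceil\frac{\log N}b\Big\rceil .$$

**Definition 4** (Blocks). *A block is a random matrix with rows $k=1,\dots,p$.*

- *Binary design: the entries are independent fair signs.*
- *Fourier design: entry $(k,j)$ is $\exp(2\pi\mathrm i f_j/2^k)$, with the $f_j$ independent and uniform in $\{0,\dots,2^p-1\}$. These are the dyadic rows $2^{p-1},\dots,2,1$ of the $2^p$-point DFT matrix, at random columns.*

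Let $q=n$ if $t=1$, and $q=r$ if $t\ge2$. Fix a $p\times q$ block $\mathbf G$ with the property in Lemma 9 below. The matrix $\mathbf S$ stacks two parts.

- *Locator.* If $t=1$, write the position $j$ in base $n$ with digits $j_1,\dots,j_D$. Column $j$ of the locator stacks columns $j_1,\dots,j_D$ of $\mathbf G$. If $t\ge2$, the locator is $\mathbf G$ itself.
- *Check matrix $\mathbf C$.* This stacks $D$ independent $p\times r$ blocks, so it has $Dp\ge18\log N$ rows.

Put $\mathbf A=\mathbf H\boxplus\mathbf S$. Since $P\le2Dp=O(\log N)$, (2) gives
$$M=3BP=O\Big(\frac Kt\log N\Big)=O(W). \tag{3}$$

### B. Decoder

A *pattern* is a vector over $\mathcal X_0$ with fewer than $2t$ non-zero entries. Write $\mathcal Z_s$ for the set of patterns of length $s$. For $t=1$ the patterns are $\mathbf 0$ and the vectors $a\mathbf e_j$, where $a\in\mathcal X$ and $\mathbf e_j$ is a standard basis vector.

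For a matrix $\mathbf F$ with $h$ rows, we say that
$$\mathbf u\ \textit{fits}\ \mathbf z\ \text{ if }\ \|\mathbf u-\mathbf F\mathbf z\|_1<2h,\qquad \mathbf F\ \textit{separates}\ \mathbf z,\mathbf z'\ \text{ if }\ \|\mathbf F(\mathbf z-\mathbf z')\|_1\ge4h .$$
By the triangle inequality, no vector fits two separated vectors.

The decoder first builds the table of Lemma 9, which recovers $\mathbf z\in\mathcal Z_q$ from a noisy copy of $\mathbf G\mathbf z$. The table turns the locator measurements of a bin into a *proposal* in $\mathcal Z_r$:

- If $t=1$, make one look-up per digit. Propose $\mathbf 0$ if all answers are $\mathbf 0$, and $a\mathbf e_j$ if they are $a\mathbf e_{j_1},\dots,a\mathbf e_{j_D}$ for some $j<r$. Otherwise propose nothing.
- If $t\ge2$, make one look-up and propose its answer, if any.

Each bin has a *buffer*, initially empty, of entries that have been recovered but not yet subtracted. All bins start in a queue. While the queue is non-empty, remove a bin and *visit* it:

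1. Compute the proposal $\mathbf z$. Accept it if the bin's check measurements fit $\mathbf z$ with respect to $\mathbf C$. If nothing is accepted, end the visit.
2. List, in order of position, the non-zero entries of $\mathbf z$ that are not in this bin's buffer. Output each in turn and add it to the buffers of its three bins.
3. Whenever a buffer reaches $t$ entries, subtract its image under $\mathbf S$ from that bin's measurements, empty the buffer, and put that bin in the queue.

For $t=1$ every entry is subtracted at once, and this is ordinary peeling.

## V. Improved Bounds

**Theorem 5** (Sub-linear time recovery). *For every $K\le N/2$ and every $K$-sparse $\mathbf x$ over $\mathcal X$, both designs output $\hat{\mathbf x}=\mathbf x$ with probability $1-O(1/K)$, at the following cost.*

| | $M$ | $T$ |
|---|---|---|
| Fourier | $O(K\log\frac NK)$ | $O(K\log\frac NK)$ |
| Binary | $O(K\log\frac NK)$ | $O(K\log\frac NK)$ |

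*Each column of $\mathbf A$ has $O(\log N)$ non-zero entries, all of modulus one.*

**Theorem 6** (Near-linear time recovery). *In the same setting, a matrix $\mathbf S$ of i.i.d. signs, with rows repeated if (1) requires it, achieves $\mathbb P_F\to0$ with $M=O(K\log\frac NK)$ and $T=O(N\log\frac NK)$.*

*Proof of Theorem 5:* We use Lemmas 8–10, which are proved in Section VI.

The *content* of a bin is the restriction of $\mathbf x$ to it, minus whatever has been subtracted. A bin's current measurements always equal $\mathbf S$ times its content, plus the original noise. In the *ideal run*, step 1 is replaced by an oracle that accepts the content if it is a pattern and accepts nothing otherwise. The contents met in this run depend only on $\mathbf x$ and $\mathbf H$.

*Correctness.* Each of the following events has probability $1-O(1/K)$.

(a) *The ideal run outputs $\mathbf x$.* This is Lemma 10.

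(b) *In every bin, the noise on each of the groups of $p$ rows making up $\mathbf S$ has $\ell_1$ norm at most $p$.* By (1) and Markov's inequality, one group fails with probability at most $2^{-24p}2^p\le W^{-2}$. By (3), there are $O(W)$ groups.

(c) *At every visit of the ideal run, $\mathbf C$ separates the content from every pattern different from it.* There are $O(K)$ visits by Lemma 10. There are $O(N)$ patterns, namely $1+mr$ if $t=1$, and at most $n$ if $t\ge2$ by (4) below. Since $\mathbf C$ is independent of $\mathbf H$, Lemma 8 shows that each pair fails with probability at most $N^{-3}$.

Assume all three events, and suppose the real and ideal runs agree up to some visit. By (b), the check measurements fit the content. If the content is a pattern, then (b) and Lemma 9 show that it is proposed, so it is accepted. If it is not a pattern, then by (c) no proposal fits. By induction the two runs agree throughout, and (a) gives $\hat{\mathbf x}=\mathbf x$.

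*Time.* The table costs $O(W)$. We claim that the image $\mathbf S\mathbf z$ of a pattern can be obtained in time $O(P)$, and that a buffer can be extended in time $O(1)$.

For $t=1$ this is immediate. For $t\ge2$, list the at most $n$ patterns. Store with each one its sorted entries, its image, and pointers to the patterns that extend it by one entry. Here $t$ and $P$ are $O(\log K)$, so brute force builds the list in time $O(n^3\log^2K)=O(W)$. Buffers and proposals are then pointers into the list, which proves the claim.

Each visit and each subtraction therefore costs $O(P+t)=O(\log N)$. By Lemma 10 there are $O(K/t)$ of them, so $T=O(W)$ as in (3). To make this a worst-case bound, halt the decoder if it overruns or attempts an invalid update. Neither happens under (a)–(c). ∎

*Proof of Theorem 6:* Use binary blocks. If $t=1$, take $\mathbf S=\mathbf C$ and try all $1+mr$ patterns in step 1. Under (b) and (c), a pattern fits exactly when it equals the content, so the run is again ideal. By (2), the time is $O(Kr\log N)=O(NL)$.

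If $t\ge2$, draw $\mathbf G$ at random instead of fixing it. Then $\mathbf S$ is i.i.d., and $\mathbf G$ has the property in Lemma 9 with probability $1-o(1)$. The proof of Theorem 5 applies unchanged. ∎

### A. Why $t$ must grow

In [1], each column has $O(\log^{1.3}\frac NK)$ non-zero entries or fewer. That choice cannot work for all $K$, by the following standard bound (compare [10]). It is not used in our proofs.

**Proposition 7.** *Let $a\in\mathcal X$ and $\sigma>0$. Suppose the noise is circular complex, or the whole model is real. If every column of $\mathbf A$ has squared norm at most $E$, then for any decoder some $K$-sparse signal has*
$$\mathbb P_F\ge1-\frac{|a|^2E/\sigma^2+\ln2}{\ln(N/2)}.$$

*Proof:* Fix $K-1$ non-zero entries and place $a$ at a uniformly random position $J$ among the others. Given $\mathbf A$ and $J$, the law of $\mathbf y$ has divergence at most $|a|^2E/\sigma^2$ nats from its law without this entry. Hence $I(J;\mathbf y\mid\mathbf A)\le|a|^2E/\sigma^2$, and Fano's inequality gives the claim. ∎

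For $K=\lfloor N/\log N\rfloor$, the binary and Fourier parameters of [1] give $E=o(\log N)$, so $\mathbb P_F\to1$ in the worst case at any fixed SNR. Theorem 5 shows that the stated bounds on $M$ and $T$ nevertheless hold there, with fewer and taller bins. Its column weight has the smallest possible order.

### B. Scope

The bin matrices of [1] are specified by analogy with those of [2], and ours differ from the latter in detail. In particular, our Fourier design draws its frequencies at random in each block, and we do not analyse the frequency estimator of [2]. Our constants are large. Density evolution remains the tool for finding the least number of bins, which Theorems 1 and 2 do not address.

## VI. Proofs

Hoeffding's inequality [11] states that a binomial variable with parameters $(h,\theta)$ is below $(\theta-s)h$ with probability at most $e^{-2s^2h}$, for $s>0$.

**Lemma 8** (Separation). *Let $\mathbf F$ be a stack of independent blocks with $h$ rows in all, and let $\mathbf z\ne\mathbf z'$ be fixed vectors over $\mathcal X_0$. Then $\mathbf F$ fails to separate them with probability at most $2^{-h/6}$.*

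*Proof:* In both designs $F_{kj}=\xi_{kj}\omega_{kj}$, where the $\xi_{kj}$ are independent fair signs, $|\omega_{kj}|=1$, and $\omega_{kj}$ is determined by the signs in earlier rows. In a binary block, $\omega_{kj}=1$. In a Fourier block, the $k$th lowest bit of $f_j$ gives $\xi_{kj}$ and the lower bits give $\omega_{kj}$.

Let $\mathbf d=\mathbf z-\mathbf z'$ and choose $j$ with $|d_j|\ge16$. Condition on all signs in rows $1,\dots,k$ except $\xi_{kj}$. The two possible values of $(\mathbf F\mathbf d)_k$ are at least 32 apart, so one of them has modulus at least 16.

The number of rows with $|(\mathbf F\mathbf d)_k|\ge16$ therefore stochastically dominates a binomial $(h,\frac12)$ variable. Except with probability $e^{-h/8}\le2^{-h/6}$ it is at least $h/4$, and then $\|\mathbf F\mathbf d\|_1\ge4h$. ∎

**Lemma 9** (Table). *With probability $1-O(1/n)$, a $p\times q$ block $\mathbf G$ separates all distinct members of $\mathcal Z_q$. For such a block, one can build in time $O(W)$ a table that maps $\mathbf G\mathbf z+\mathbf w$ to $\mathbf z$ whenever $\mathbf z\in\mathcal Z_q$ and $\|\mathbf w\|_1\le p$. A look-up takes time $O(p)$ on any input.*

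*Proof:* If $t=1$, then $|\mathcal Z_q|=1+mn$.

If $t\ge2$, then $tL\le2\epsilon\log K$. Give each vector in $\mathcal X_0^r$ with $s$ non-zero entries the weight $(K/N)^s$. The total weight is $(1+mK/N)^r\le e^{mt}$, and each pattern weighs at least $2^{-2tL}$. Hence
$$|\mathcal Z_r|\le2^{2tL}e^{mt}\le2^{2(m+1)tL}\le K^{1/200}\le n. \tag{4}$$

In both cases there are $O(n^2)$ pairs. By Lemma 8, each fails to be separated with probability at most $2^{-p/6}=n^{-3}$. This proves the first claim.

For each $\mathbf z\in\mathcal Z_q$, store every Gaussian-integer vector $\mathbf g\in\mathbb Z[\mathrm i]^p$ that fits $\mathbf z$ with respect to $\mathbf G$, and label it $\mathbf z$. By separation, no vector gets two labels. To look up an observation, round it to $\mathbb Z[\mathrm i]^p$ and return the label, if any. Rounding moves it by less than $p$ in $\ell_1$ norm, so $\mathbf G\mathbf z+\mathbf w$ rounds to a vector that fits $\mathbf z$.

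It remains to bound the cost. If $\mathbf g$ fits $\mathbf z$, it differs from the rounding of $\mathbf G\mathbf z$ by a vector of $\mathbb Z^{2p}$ whose $\ell_1$ norm is at most $(2\sqrt2+1)p<4p$. There are at most $2^{2p}\binom{6p}{2p}\le2^{8p}$ such offsets, and we enumerate them.

Since $t=O(p)$, all stored coordinates have modulus $O(p)$. Keep the vectors in a trie of depth $p$ whose nodes are arrays of $O(p^2)$ pointers, and reject inputs that are out of range. A look-up takes time $O(p)$. As $n\le2W^{1/200}$, the construction takes time
$$O(n\,2^{8p}p^3)=O(n^{145}p^3)=O(W).\qquad∎$$

**Lemma 10** (Peeling). *The ideal run makes $O(K/t)$ visits and subtractions, and all its contents are vectors over $\mathcal X_0$. With probability at least $1-2/K$, it outputs $\mathbf x$.*

*Proof:* By induction, between visits the content of a bin consists of its unrecovered entries of $\mathbf x$ and its fewer than $t$ buffered entries. So step 2 outputs only true entries, each at most once. There are thus at most $3K/t$ subtractions and at most $3B+3K/t$ visits.

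Call a non-empty set $V\subseteq\mathrm{supp}(\mathbf x)$ *stuck* if every bin that meets $V$ contains more than $t$ of its members. Suppose a non-empty set $V$ is unrecovered when the run ends. If some bin held between 1 and $t$ members of $V$, its final content would be a pattern. Every change of content puts the bin in the queue, so its last visit saw that pattern and recovered those members. This is a contradiction, so $V$ is stuck.

A stuck set of size $v$ has $v\ge t+1\ge2$, and it meets at most $u=\lfloor v/(t+1)\rfloor\le v/2$ bins of each partition. For a given set and one partition, this has probability at most
$$\binom Bu\Big(\frac uB\Big)^v\le e^u\Big(\frac uB\Big)^{v-u}\le\Big(\frac{eu}B\Big)^{v/2}\le\Big(\frac{ev}{10K}\Big)^{v/2}.$$
The partitions are independent and $e^5/1000<1/4$. So a stuck set exists with probability at most
$$\sum_{v=2}^K\Big(\frac{eK}v\Big)^v\Big(\frac{ev}{10K}\Big)^{3v/2}=\sum_{v=2}^K\Big(\frac{e^5v}{1000K}\Big)^{v/2}\le\sum_{v\ge2}2^{-v}\frac vK\le\frac2K. \tag{5}$$
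∎

## VII. Extensions

The following two variants match the ensembles of [1] more closely.

*Uniform regular graphs.* Let $\mathbf H$ be uniform among all simple bipartite graphs with fixed left degree $l\ge3$ and $R$ bins of size $r=lN/R$. Take $R=O(K/t)$ with $R\ge160e^2lK/t$, so that $r\le\min(N/8,\,tN/K)$. Only (5) needs checking, and we use a switching argument in the style of McKay [12].

Condition on the presence of some edges at support coordinates, and let $(i,\beta)$ be a further possible edge with $i$ in the support. A graph containing it has at least $lN/2-2lr\ge lN/4$ edges $(i',\beta')$ with $i'$ outside the support, $i'\notin\beta$ and $i\notin\beta'$. Replacing the two edges by $(i,\beta')$ and $(i',\beta)$ preserves the conditioning, and each resulting graph arises in at most $lr$ ways. So $(i,\beta)$ has conditional probability at most $4l/R$.

A stuck set of size $v$ meets at most $u=\lfloor lv/(t+1)\rfloor$ bins. For a given set, this has probability at most
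$$\binom Ru\binom ul^v\Big(\frac{4l}R\Big)^{lv}\le\Big(\frac{16e^3u}R\Big)^{lv/2}\le\Big(\frac{ev}{10K}\Big)^{3v/2}.$$
Hence (5) holds, and with it Theorems 5 and 6.

*Other i.i.d. entries.* Theorem 6 holds for any fixed entry distribution $\xi$ with mean zero and variance one, in particular for the sub-Gaussian laws allowed in [1]. Since $\xi$ is not constant, there is $\kappa\in(0,1)$ with $\Pr(|\xi-\zeta|\ge\kappa)\ge\kappa$ for all $\zeta\in\mathbb C$.

Normalise $\Delta=8/\kappa^2$ in (1). Then each row independently has $|(\mathbf F\mathbf d)_k|\ge8/\kappa$ with probability at least $\kappa$. So Lemma 8 holds with the bound $e^{-\kappa^2h/2}$.

Put $c=\lceil6/\kappa^2\rceil$ and replace the constants $18$, $200$ and $800$ by $c$, $11c$ and $44c$. By Chebyshev's inequality, all entries of $\mathbf G$ have modulus at most $n$, except with probability $p/n\to0$. The table then costs $O(n^{8c+3}p^3)=O(W)$, and the rest of the proof is unchanged.
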